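\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\let\hat\widehat
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Central Limit Theorem\\ for the Erd\H{o}s-Zuckerberg Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Lafferty introduced a test for communities that compares the numbers of edges, vees and triangles in a network, and proved that its statistic has a Gaussian limit under the degree-corrected stochastic block model. We give a short proof of this theorem under the original hypotheses. The proof rests on one elementary inequality, which holds for all three counts. Applied to a linear function, it shows that the fluctuations of the edges and vees are negligible. Applied to an exponential, it shows that the triangle count is asymptotically normal. No other central limit theorem and no approximation theorem is invoked. The same argument covers disassortative alternatives and gives the power of the test.
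\end{abstract}

\section{Introduction}

Counts of small subgraphs are among the most basic summaries of a network. Their limiting distributions are well understood for Erd\H{o}s-R\'enyi graphs \citep{rucinski}, and in latent variable models they play the role of moments \citep{bcl}. In such models both the latent variables and the edges are random, and separating the two contributions can take a good deal of calculation.

This paper concerns a theorem for which that separation can be avoided. \citet{gl} proposed to test for communities by estimating the \emph{Erd\H{o}s-Zuckerberg (EZ) characteristic}
\[
\chi_{ez}=T-(V/E)^3,
\]
where $E$, $V$ and $T$ are the probabilities that a given edge, vee (path with two edges) and triangle are present. Their main theorem says that the plug-in estimate is asymptotically normal when the edge probabilities lie between the orders $n^{-1}$ and $n^{-2/3}$. Its proof splits each count into parts due to the edges, the degree weights and the community labels, and estimates these parts in two lemmas and six propositions. The leading part is handled by a conditional martingale central limit theorem, whose conditions are checked by reference to a companion paper \citep{gl0}.

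The proof given here starts from a different observation. Conditioning on the presence of one copy of a subgraph has no effect on the copies that avoid its vertices, and only a small proportion of the copies touch those vertices. If $S$ is any of the three counts and $\mu$ is its mean, this gives
\begin{equation}\label{eq:intro}
\E[Sf(S)]=\mu\,\E f(S+1)+O(\mu^2/n)
\end{equation}
uniformly over $1$-Lipschitz functions $f$. Linear $f$ yields the variance bounds that are needed. Exponential $f$ yields, in the limit, the equation $\varphi'(t)=-t\varphi(t)$ for the characteristic function of the standardized triangle count. The theorem then follows from Slutsky's lemma.

The techniques behind this argument are classical. Without its error term, \eqref{eq:intro} is the Poisson identity of \citet{chen}. Bounding the error through dependency neighborhoods or size biasing is the first step of the Chen-Stein method \citep{agg,bhj}, which \citet{barbour} applied to subgraph counts. The closest earlier work is that of \citet{cgr}, who obtain Poisson approximations in block models and graphon models from the same neighborhoods that we use, namely copies sharing a vertex. \citet{lienau} uses these neighborhoods for cycles in graphs of bounded average degree whose vertex weights have a finite fourth moment. Deriving a differential equation for the characteristic function is the method of \citet{tikhomirov}, used for Erd\H{o}s-R\'enyi subgraph counts by \citet{rollin} and \citet{er}. The contribution of the present paper is the reduction of the whole Gao-Lafferty theorem to two cases of \eqref{eq:intro}.

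In other related work, \citet{jkl} generalize the EZ test to mixed membership models with a fixed number of communities, and \citet{ylfs} extend it to hypergraphs. \citet{cccb} prove asymptotic normality for arbitrary subgraph counts in sparse graphon models, by a variance decomposition and a conditional application of Stein's method. Their graphon is fixed and bounded, whereas here the number of communities may grow and the weights need not be uniformly bounded.

Section~\ref{sec:ez} sets up the model and states the limit theorem and the power result. Section~\ref{sec:summary} is a summary. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{The Erd\H{o}s-Zuckerberg Test}\label{sec:ez}

We work with the degree-corrected stochastic block model \citep{kn} in the form used by \citet{gl}. Each vertex $i\in[n]$ carries a label $Z_i$, uniform on $[k]$, and a weight $W_i$, distributed as a variable $W\ge0$ with $\E W^2=1$. These $2n$ variables are independent. Let $B$ be the $k\times k$ matrix with $a$ on the diagonal and $b$ elsewhere, where $a,b>0$. Given the labels and weights, the edge indicators $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means
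\[
\theta_{ij}=W_iW_jB_{Z_iZ_j}\in[0,1].
\]
The parameters $a$, $b$, $k$ and the law of $W$ may all depend on $n$. We write $x\ll y$ if $x/y\to0$, and $x\asymp y$ if $x/y$ is bounded away from $0$ and $\infty$. The symbol $\leadsto$ denotes convergence in distribution.

For a graph $H$ with vertices in $[n]$ and degrees $d_i$, let $A_H=\prod_{ij\in H}A_{ij}$ indicate that all its edges are present. By independence,
\begin{equation}\label{eq:product}
\E A_H=\Bigl(\prod_{i\in H}\E W^{d_i}\Bigr)\,\E\prod_{ij\in H}B_{Z_iZ_j}.
\end{equation}
This gives the identity on which the test is based, due to \citet[Proposition~2.1]{gl}. We derive it from eigenvalues, in the manner of \citet{jkl}.

\begin{proposition}\label{prop:ez}
Let $E=\E A_{12}$, $V=\E A_{12}A_{13}$, $T=\E A_{12}A_{13}A_{23}$ and $q=(a+(k-1)b)/k$. Then
\[
\frac VE=q
\qquad\text{and}\qquad
\chi_{ez}=T-q^3=(k-1)\Bigl(\frac{a-b}{k}\Bigr)^3.
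\]
\end{proposition}

\begin{proof}
Every row of $B$ has average $q$, so \eqref{eq:product} gives $E=(\E W)^2q$ and $V=(\E W)^2q^2$. It also gives $T=\tr\bigl((B/k)^3\bigr)$. The matrix $B/k$ has eigenvalue $q$ on the constant vectors and eigenvalue $(a-b)/k$ on their orthogonal complement.
\end{proof}

\subsection{The EZ test}

The complete graph on $[n]$ contains $\binom n2$ edges, $3\binom n3$ vees and $\binom n3$ triangles. Let $\hat E$, $\hat V$ and $\hat T$ be the averages of $A_H$ over these three families, and put
\[
\hat\chi_{ez}=\hat T-(\hat V/\hat E)^3,
\qquad
\delta_n=\frac{(k-1)(a-b)^3}{\sqrt6}\left(\frac{n}{k(a+(k-1)b)}\right)^{3/2}.
\]
A statistic may be given any value when one of its denominators vanishes. The proof shows that this has probability tending to zero.

\begin{theorem}[Gao and Lafferty]\label{thm:main}
Let $\E W^4=O(1)$ and $n^{-1}\ll a\asymp b\ll n^{-2/3}$. If $\delta_n\to\delta\in\mathbb R$, then each of the statistics
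\begin{equation}\label{eq:stats}
\frac{\sqrt{\binom n3}\,\hat\chi_{ez}}{\sqrt{\hat T}},
\qquad
\frac{\sqrt{\binom n3}\,\hat\chi_{ez}}{(\hat V/\hat E)^{3/2}},
\qquad
2\sqrt{\tbinom n3}\Bigl(\sqrt{\hat T}-(\hat V/\hat E)^{3/2}\Bigr)
\end{equation}
converges in distribution to $N(\delta,1)$.
\end{theorem}

This is Theorem~2.2 of \citet{gl}, where it is stated for $\delta\ge0$. Each hypothesis has a simple role in the proof. The sparsity range says exactly that the expected number of triangles, which has order $(na)^3$, tends to infinity and is $o(n)$. The fourth moment appears because the union of two triangles, or of two vees, has maximum degree at most four. Finally, $a\asymp b$ makes all entries of $B$ comparable, so that no estimate depends on $k$.

One could also obtain the normality of the triangle count by inserting the overlap estimates of Appendix~\ref{sec:aux} into the Chen-Stein total variation bound, as \citet{cgr} do with theirs. That route requires the solution of the Poisson Stein equation, a bound of order $1/\mu$ on its increments, and the normal limit of the Poisson law. Using an exponential test function removes all three steps.

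\subsection{Power of the EZ test}

The proof of Theorem~\ref{thm:main} also gives the power result of \citet[Theorem~2.3]{gl}. We make explicit that the alternative has at least two communities.

\begin{theorem}[Gao and Lafferty]\label{thm:power}
Let $\E W^4=O(1)$, $n^{-1}\ll a\asymp b\ll n^{-2/3}$ and $k\ge2$. If
\[
\frac{n(a-b)^2}{k^{4/3}(a+b)}\longrightarrow\infty,
\]
then the absolute value of each statistic in \eqref{eq:stats} tends to infinity in probability.
\end{theorem}

\section{Summary}\label{sec:summary}

In the range of Theorem~\ref{thm:main}, the network has many triangles, but a typical vertex lies in none. The triangle count therefore nearly satisfies the Poisson identity, and its relative fluctuations are Gaussian of size $\mu^{-1/2}$, where $\mu\ll n$ is its mean. The same approximate identity bounds the relative fluctuations of the edge and vee counts by the smaller order $n^{-1/2}$. These two facts determine the null distribution, the local power and the consistency of the EZ test.

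\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Main Results}

Both theorems follow from one lemma, which is proved in Section~\ref{sec:aux}.

\begin{lemma}\label{lem:key}
Let $\E W^4=O(1)$ and $n^{-1}\ll a\asymp b\ll1$. Let $F$ be an edge, a vee or a triangle, with $v$ vertices and $r$ edges. Put $S=\sum_\beta A_\beta$, where $\beta$ runs over the copies of $F$ in the complete graph on $[n]$, and $\mu=\E S$. Then $\mu\asymp n^va^r$, and every $L$-Lipschitz function $f:\mathbb R\to\mathbb C$ satisfies
\begin{equation}\label{eq:key}
\bigl|\E[Sf(S)]-\mu\,\E f(S+1)\bigr|\le CL\,\frac{\mu^2}{n},
\end{equation}
where $C$ depends on neither $n$ nor $f$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Edges and vees.} With $f(x)=x$, \eqref{eq:key} reads $|\Var S-\mu|\le C\mu^2/n$. For edges and vees $\mu\asymp n(na)^r\gg n$, so $\Var(S/\mu)=O(1/n)$. By Chebyshev's inequality, $\hat E/E$ and $\hat V/V$ are both $1+O_P(n^{-1/2})$. Hence
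\begin{equation}\label{eq:ratio}
(\hat V/\hat E)^3=q^3\bigl(1+O_P(n^{-1/2})\bigr).
\end{equation}

\emph{Triangles.} From now on $S=\binom n3\hat T$, so that $\mu\asymp(na)^3$ and $1\ll\mu\ll n$. Let $X=(S-\mu)/\sqrt\mu$ and $\varphi(t)=\E e^{\ii tX}$. Apply \eqref{eq:key} to $f(x)=e^{\ii t(x-\mu)/\sqrt\mu}$, for which $L=|t|/\sqrt\mu$. This gives
\[
\varphi'(t)=\frac{\ii}{\sqrt\mu}\,\E[(S-\mu)f(S)]
=\ii\sqrt\mu\,\bigl(e^{\ii t/\sqrt\mu}-1\bigr)\varphi(t)+O\Bigl(\frac{|t|\mu}{n}\Bigr)
=-t\varphi(t)+o(1),
\]
uniformly for bounded $t$. Thus the derivative of $e^{t^2/2}\varphi(t)$ tends to zero uniformly on bounded intervals. Since $\varphi(0)=1$, we get $\varphi(t)\to e^{-t^2/2}$, and $X\leadsto N(0,1)$ by L\'evy's continuity theorem. In particular $S/\mu\to1$ in probability.

\emph{The three statistics.} Put $\nu=\binom n3q^3$ and $\hat\nu=\binom n3(\hat V/\hat E)^3$. The statistics in \eqref{eq:stats} are $S-\hat\nu$ divided, respectively, by
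\begin{equation}\label{eq:denoms}
\sqrt S,\qquad\sqrt{\hat\nu},\qquad\tfrac12\bigl(\sqrt S+\sqrt{\hat\nu}\bigr).
\end{equation}
Since $q$ lies between $a$ and $b$, we have $\nu\asymp\mu$, and \eqref{eq:ratio} gives $(\hat\nu-\nu)/\sqrt\nu=O_P(\sqrt{\mu/n})=o_P(1)$. Proposition~\ref{prop:ez} and $\binom n3\sim n^3/6$ give $(\mu-\nu)/\sqrt\nu=(1+o(1))\delta_n$. Therefore
\begin{equation}\label{eq:final}
\frac{S-\hat\nu}{\sqrt\nu}=\sqrt{\frac\mu\nu}\,X+(1+o(1))\,\delta_n+o_P(1).
\end{equation}
If $\delta_n\to\delta$, then $\mu/\nu=1+O(\nu^{-1/2})\to1$. So \eqref{eq:final} converges in distribution to $N(\delta,1)$, and each quantity in \eqref{eq:denoms} is $\sqrt\nu\,(1+o_P(1))$. Slutsky's lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Nothing up to and including \eqref{eq:final} used the convergence of $\delta_n$. For $k\ge2$ we have $k-1\asymp k$ and $a+(k-1)b\asymp k(a+b)$, so
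\[
|\delta_n|\asymp\left(\frac{n(a-b)^2}{k^{4/3}(a+b)}\right)^{3/2}\longrightarrow\infty.
\]
As $\mu\asymp\nu$, \eqref{eq:final} shows that $|S-\hat\nu|/\sqrt\nu\to\infty$ in probability. The quantities in \eqref{eq:denoms} are $O_P(\sqrt\nu)$, and they are positive with probability tending to one.
\end{proof}

\subsection{Proof of the Auxiliary Result}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
H\"older's inequality gives $1=\E W^2\le(\E W)^{2/3}(\E W^4)^{1/3}$, so $\E W$ is bounded away from zero. Hence $\E W^d\asymp1$ for $1\le d\le4$. If $H$ is a copy of $F$ or a union of two copies, its degrees are at most four, and \eqref{eq:product} gives
\begin{equation}\label{eq:order}
\E A_H\asymp a^{|H|},
\end{equation}
where $|H|$ is the number of edges. In particular $\mu\asymp n^va^r$.

Fix a copy $\alpha$ of $F$, and write $\E_\alpha$ for expectation given $A_\alpha=1$. The model is invariant under permutations of the vertices, so
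\[
\E[Sf(S)]=\sum_\beta\E[A_\beta f(S)]=\mu\,\E_\alpha f(S).
\]
Write $S=S_0+R$, where $S_0$ counts the copies present that have no vertex in common with $\alpha$. The subgraphs induced on disjoint vertex sets are independent, so $\E_\alpha f(S_0+1)=\E f(S_0+1)$. Compare both $\E_\alpha f(S)$ and $\E f(S+1)$ with this common value. Since $R\ge1$ when $A_\alpha=1$, we obtain
\[
\bigl|\E_\alpha f(S)-\E f(S+1)\bigr|\le L\,\E_\alpha(R-1)+L\,\E R.
\]
It remains to show that both expectations on the right are $O(\mu/n)$, that is, $O(n^{v-1}a^r)$.

For $\E R$ this follows from \eqref{eq:order}, because $O(n^{v-1})$ copies meet $\alpha$. For the other term, consider the $O(n^{v-j})$ copies $\beta\ne\alpha$ that share exactly $j\ge1$ vertices with $\alpha$. Each shares at most $j-1$ edges with $\alpha$: this is automatic for $j\le2$, and three common edges would force $\beta=\alpha$. By \eqref{eq:order} and $a\to0$, we have $\E_\alpha A_\beta=\E A_{\alpha\cup\beta}/\E A_\alpha=O(a^{r-j+1})$. Since $na\to\infty$,
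\[
\E_\alpha(R-1)=\sum_{j=1}^vO\bigl(n^{v-j}a^{r-j+1}\bigr)
=O(n^{v-1}a^r)\sum_{j=1}^v(na)^{1-j}
=O(n^{v-1}a^r).\qedhere
\]
\end{proof}

\end{document}
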